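\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{setup}[theorem]{Setup}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Main Properties of Sepehri's Tests of Uniformity on the Compact Classical Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sepehri constructed two families of tests of uniformity on the compact classical groups, one for the eigenvalues and one for the whole matrix. This paper gives a short, self-contained proof of his main result: the closed forms of both statistics, their limits under the null, fixed alternatives and local alternatives, their consistency, and their asymptotic admissibility. Each statistic is written as the conditional variance of a single real random variable. Conditioning in the opposite order gives the null limit and the local power, with no truncation, no limit theorem in dimension greater than one, and no contiguity theory. The two closed forms come from the real and imaginary parts of one geometric series.
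\end{abstract}

\section{Introduction}

To diagnose the mixing of the random rotation generator of Jones, Osipov and Rokhlin (2011), Sepehri (2016a) introduced two tests of uniformity, building on Gin\'e (1975) and Coram and Diaconis (2003). Both statistics are infinite sums over irreducible representations. His main result is that the sums have closed forms, and that the tests have explicit limiting distributions and are consistent and asymptotically admissible. It is spread over several statements (Propositions 3.1, 3.3, 3.5, 4.4, 4.5 and 6.1, Corollary 6.4, and the identity preceding Definition 4.1), which are collected in Theorem \ref{main} below.

The existing proofs use a different tool for each statement: weak convergence in a Hilbert space with a second order delta method, Gin\'e's theory of Sobolev tests, Le Cam's lemmas, and the convexity theorem of Birnbaum (1955). The usual elementary route to the null limit truncates the series, applies the multivariate central limit theorem, bounds the tail uniformly in the sample size, and exchanges two limits; see Gregory (1977), Serfling (1980, section 5.5.2), and the streamlined account of Fern\'andez and Rivera (2022). The Cauchy identities behind the first statistic are proved group by group in Sepehri (2016b). The symplectic one is also in Wheeler and Zinn-Justin (2016).

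This paper derives the null and local limits by computing one characteristic function in two ways (sections \ref{sec:null} and \ref{sec:local}). The closed forms are obtained in sections \ref{sec:cauchy} and \ref{sec:beyond}, fixed alternatives are treated in section \ref{sec:fixed}, and admissibility in section \ref{sec:adm}. Section \ref{sec:other} covers the other groups. Section \ref{sec:disc} compares the proofs and credits the ideas that are borrowed.

\subsection{The two statistics}\label{sec:stat}
Let $G=SO(2n+1)$ and $0<z,q<1$. The irreducible unitary representations $\pi_\lambda$ of $G$ are indexed by partitions $\lambda=(\lambda_1\ge\dots\ge\lambda_n\ge0)$. Write $\chi_\lambda$ for the character and $d_\lambda$ for the dimension, and put
\begin{equation}\label{weights}
l_j=\lambda_j+n-j,\qquad c_\lambda=z^{|\lambda|}\prod_{j<k}\frac{q^{l_k}-q^{l_j}}{q^{n-k}-q^{n-j}} .
\end{equation}
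Note that $0<c_\lambda\le Cz^{|\lambda|}$, with $C$ depending only on $n$ and $q$. Given $g_1,\dots,g_N\in G$, the statistics are
\begin{align*}
T_z^{(N)}&=\frac1N\sum_{i,j=1}^N K_z(g_i,g_j), & K_z(g,h)&=\sum_{\lambda\ne0}z^{|\lambda|}\chi_\lambda(g)\chi_\lambda(h),\\
U_{z,q}^{(N)}&=\frac1N\sum_{i,j=1}^N L_{z,q}(g_ig_j^{-1}), & L_{z,q}(g)&=\sum_{\lambda\ne0}c_\lambda\chi_\lambda(g).
\end{align*}
A common notation is used for both. The statistic is $S_N$, its kernel is $K(g,h)$, and $\mu$ is the distribution induced by Haar measure on the sample space $\X$. This space carries functions $e_1,e_2,\dots$ with weights $w_1,w_2,\dots$ as follows.
\begin{enumerate}
\item For $T_z^{(N)}$, $\X$ is the space of unordered spectra, that is, of conjugacy classes. The $e_k$ are the $\chi_\lambda$ with $\lambda\neq0$, and the weights are $z^{|\lambda|}$.
\item For $U_{z,q}^{(N)}$, $\X=G$. Each $\lambda\ne0$ contributes a real orthonormal basis of the span $E_\lambda$ of the entries of $\pi_\lambda$. These $d_\lambda^2$ functions have weight $c_\lambda/d_\lambda$.
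\end{enumerate}

\subsection{The result}
Throughout, $g$ and $h$ have eigenvalues $1,e^{\pm \ii\theta_1},\dots,e^{\pm \ii\theta_n}$ and $1,e^{\pm \ii\phi_1},\dots,e^{\pm \ii\phi_n}$. The observations are independent and identically distributed, $\mu(f)$ means $\int f\,d\mu$, and $\Rightarrow$ is convergence in distribution as $N\to\infty$.

\begin{theorem}[Sepehri, 2016a]\label{main}\leavevmode
\begin{enumerate}
\item[(a)] \emph{Closed forms.} Let $D(\theta,\phi)=(1+z^2)^2-4(z+z^3)\cos\theta\cos\phi+2z^2(\cos2\theta+\cos2\phi)$. Then
\begin{align}
K_z(g,h)&=\frac{(1-z)^n\det\left[\dfrac{(1+z)^2+2z(\cos\theta_k+\cos\phi_j)}{D(\theta_k,\phi_j)}\right]_{k,j}}{(4z)^{\binom n2}\prod_{j<k}(\cos\theta_j-\cos\theta_k)(\cos\phi_j-\cos\phi_k)}-1,\label{closedT}\\[4pt]
L_{z,q}(g)&=\frac{\prod_{j<k}(1-z^2q^{j+k-2})\prod_j(1+zq^{j-1})}{\prod_{j,k}(1-zq^{j-1}e^{\ii\theta_k})(1-zq^{j-1}e^{-\ii\theta_k})}-1.\label{closedU}
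\end{align}
Where its denominator vanishes, \eqref{closedT} is read by continuity.

\item[(b)] \emph{Null distribution.} Let $p(n,k)$ count the partitions of $k$ with at most $n$ parts. Under $\mu$,
\[
T_z^{(N)}\Rightarrow\sum_{k\ge1}z^k\chi^2_{p(n,k)},\qquad U_{z,q}^{(N)}\Rightarrow\sum_{\lambda\neq0}\frac{c_\lambda}{d_\lambda}\chi^2_{d_\lambda^2},
\]
with independent chi-square variables. Fix a level in $(0,1)$. The test rejects when $S_N>c$, where $c$ is the corresponding upper quantile of the limit.

\item[(c)] \emph{Fixed alternatives.} Let $F\ne\mu$ be any probability measure on $\X$. Put $\psi(x)=\int K(x,y)F(dy)$ and $\delta=F(\psi)$. Then $\delta>0$ and, under $F$,
\[
\sqrt N\,(S_N/N-\delta)\Rightarrow\Nor(0,4\Var_F\psi).
\]
In particular, the power tends to one.

\item[(d)] \emph{Local alternatives.} Let $\rho_\vartheta$ be densities with respect to $\mu$, differentiable in quadratic mean at $\vartheta_0$ with score $\dot\ell$, and let $\rho_{\vartheta_0}=1$. Fix a vector $v$ and put $b_k=\mu(e_k\,v^T\dot\ell)$. Under $\vartheta_0+v/\sqrt N$,
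\[
S_N\Rightarrow\sum_k w_k(Z_k+b_k)^2,
\]
with independent standard normal $Z_k$. The power tends to the probability that this limit exceeds $c$.

\item[(e)] \emph{Admissibility.} In the limiting problem one observes independent $X_k\sim\Nor(b_k,1)$, with $b\in\ell^2$, and tests $b=0$ against $b\ne0$. The test that rejects when $\sum_kw_kX_k^2>c$ is admissible.
\end{enumerate}
\end{theorem}

By orthogonality of characters, \eqref{closedU} determines its coefficients, so \eqref{weights} agrees with Sepehri's weights. Remarks \ref{rem:moments} and \ref{rem:adm} relate (c) and (e) to the printed statements.

\section{Some Already Known Facts}

Besides elementary analysis and the one-dimensional central limit theorem, the proof uses the following textbook results.

\emph{Weyl's formulas} (Fulton and Harris, 1991, section 24.2). Let
\[
p_m(\theta)=\frac{\sin(m+\frac12)\theta}{\sin\frac12\theta}=1+2\cos\theta+\dots+2\cos m\theta .
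\]
The character formula says that $\chi_\lambda(g)=\det[p_{l_j}(\theta_k)]/\det[p_{n-j}(\theta_k)]$. Since $p_m$ is a monic polynomial of degree $m$ in $2\cos\theta$, the denominator is a Vandermonde determinant. Thus $\chi_\lambda$ is real and
\begin{equation}\label{weyl}
\det[p_{l_j}(\theta_k)]=\Delta(g)\chi_\lambda(g),\qquad \Delta(g)=\prod_{j<k}(2\cos\theta_j-2\cos\theta_k).
\end{equation}
The dimension formula says that $d_\lambda$ is a polynomial in $\lambda_1,\dots,\lambda_n$. Hence
\begin{equation}\label{growth}
\sum_\lambda z^{|\lambda|/2}d_\lambda^3<\infty .
\end{equation}

\emph{The Peter--Weyl theorem} (Bump, 2004). The entries of the matrices $\sqrt{d_\lambda}\,\pi_\lambda$ are orthonormal, and their span is uniformly dense in the continuous functions on $G$. The characters are orthonormal, and their span is uniformly dense in the continuous class functions.

\emph{Cauchy's determinant} (Macdonald, 1995, section I.4):
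\begin{equation}\label{cauchydet}
\det\left[\frac1{1-x_ky_j}\right]=\frac{\prod_{j<k}(x_j-x_k)(y_j-y_k)}{\prod_{j,k}(1-x_ky_j)} .
\end{equation}

\emph{Two facts from probability.} Non-negative random variables satisfy $S_N\Rightarrow S$ if $\E e^{-aS_N}\to\E e^{-aS}$ for all $a>0$ (Feller, 1971, section XIII.1). Shifting an independent standard normal sequence by an element of $\ell^2$ does not change its null sets (Kakutani, 1948).

\section{The Test Based on Eigenvalues}

\subsection{A general spectral statistic}
The limit theorems are proved once, under the following assumptions.

\begin{setup}\label{setup}
The space $\X$ is compact and metric, and $\mu$ is a probability measure on it. The functions $1,e_1,e_2,\dots$ are real, continuous and orthonormal in $L^2(\mu)$, and their span is dense in $C(\X)$. The weights $w_k$ are positive and
\begin{equation}\label{summable}
\sum_k\sqrt{w_k}\,\|e_k\|_\infty<\infty .
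\end{equation}
The kernel is $K(x,y)=\sum_kw_ke_k(x)e_k(y)$. With a bar denoting the average over the data $x_1,\dots,x_N$,
\[
S_N=\frac1N\sum_{i,j}K(x_i,x_j)=N\sum_kw_k\bar e_k^{\,2}.
\]
\end{setup}

The statistic $T_z^{(N)}$ satisfies Setup \ref{setup}, by the Peter--Weyl theorem, the bound $|\chi_\lambda|\le d_\lambda$, and \eqref{growth}.

\subsection{The Cauchy identity}\label{sec:cauchy}
Both closed forms rest on the geometric series
\begin{equation}\label{geom}
\sum_{m\ge0}t^me^{\ii(m+\frac12)\alpha}=\frac{e^{\ii\alpha/2}}{1-te^{\ii\alpha}}=\frac{(1-t)\cos\frac\alpha2+\ii(1+t)\sin\frac\alpha2}{1-2t\cos\alpha+t^2},\qquad 0<t<1,
\end{equation}
and on the following form of the Cauchy--Binet expansion.

\begin{lemma}\label{expand}
If $\sum_m(2m+1)|a_{m,j}|<\infty$ for $j=1,\dots,n$, then
\[
\det\Big[\sum_{m\ge0}p_m(\theta_k)a_{m,j}\Big]_{k,j}=\Delta(g)\sum_\lambda\chi_\lambda(g)\det[a_{l_k,j}]_{k,j}.
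\]
\end{lemma}
\begin{proof}
By linearity in the rows, the left side is $\sum_{m_1,\dots,m_n}\det[a_{m_k,j}]\prod_kp_{m_k}(\theta_k)$. The sum converges absolutely because $|p_m|\le2m+1$. Terms with a repeated index vanish. Every other tuple is a permutation of exactly one $(l_1,\dots,l_n)$, and these permutations contribute $\det[a_{l_k,j}]\det[p_{l_j}(\theta_k)]$. Apply \eqref{weyl}.
\end{proof}

\begin{prop}
The identity \eqref{closedT} holds.
\end{prop}
\begin{proof}
Take $a_{m,j}=z^mp_m(\phi_j)$ in Lemma \ref{expand}. By \eqref{weyl} and $\sum_k l_k=|\lambda|+\binom n2$,
\[
\det\Big[\sum_mz^mp_m(\theta_k)p_m(\phi_j)\Big]=z^{\binom n2}\Delta(g)\Delta(h)\big(1+K_z(g,h)\big).
\]
Each entry is a divided difference. Indeed, put $u=\cos\frac{\theta-\phi}2$ and $v=\cos\frac{\theta+\phi}2$. The product formula for sines, applied to the numerator and the denominator, gives
\[
p_m(\theta)p_m(\phi)=\frac{\cos\big((m+\frac12)(\theta-\phi)\big)-\cos\big((m+\frac12)(\theta+\phi)\big)}{u-v}.
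\]
The real part of \eqref{geom} at $t=z$ is $R(\cos\frac\alpha2)$, where $R(x)=(1-z)x/\big((1+z)^2-4zx^2\big)$. Therefore
\[
\sum_mz^mp_m(\theta)p_m(\phi)=\frac{R(u)-R(v)}{u-v}=\frac{(1-z)\big((1+z)^2+4zuv\big)}{\big((1+z)^2-4zu^2\big)\big((1+z)^2-4zv^2\big)},
\]
and the outer equality extends to $u=v$ by continuity. Here $2uv=\cos\theta+\cos\phi$, and the denominator is $\prod_\pm\big(1-2z\cos(\theta\pm\phi)+z^2\big)=D(\theta,\phi)$.
\end{proof}

\subsection{Asymptotic distribution under the null}\label{sec:null}
Let $\gamma_1,\gamma_2,\dots$ be independent standard normal variables, independent of the data. Define
\begin{equation}\label{field}
f=\sum_k\sqrt{w_k}\,\gamma_ke_k,\qquad Y_N=\frac1{\sqrt N}\sum_{i=1}^Nf(x_i)=\sum_k\gamma_k\sqrt{Nw_k}\;\bar e_k .
\end{equation}
By \eqref{summable}, $\sum_k\sqrt{w_k}\,|\gamma_k|\,\|e_k\|_\infty$ has finite mean. So, almost surely, the series for $f$ converges uniformly, $f$ is bounded, $\mu(f)=0$, and $\mu(f^2)=\sum_kw_k\gamma_k^2$.

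\begin{prop}\label{null}
Under Setup \ref{setup}, if the data are drawn from $\mu$, then $S_N\Rightarrow S=\sum_kw_k\gamma_k^2$.
\end{prop}
\begin{proof}
Given the data, $Y_N$ is exactly $\Nor(0,S_N)$. Given $f$, it converges in distribution to $\Nor(0,S)$, by the one-dimensional central limit theorem. Bounded convergence yields, for every real $s$,
\[
\E e^{-s^2S_N/2}=\E e^{\ii sY_N}\longrightarrow\E e^{-s^2S/2}.
\]
The two ends are the Laplace transforms of $S_N$ and $S$.
\end{proof}

Grouping the partitions by size gives the first limit in Theorem \ref{main}(b). The limit has no atoms, since it is the sum of $w_1\gamma_1^2$ and an independent variable.

\subsection{Distribution under fixed alternatives}\label{sec:fixed}
\begin{prop}\label{fixed}
Theorem \ref{main}(c) holds under Setup \ref{setup}.
\end{prop}
\begin{proof}
Let $a_k=F(e_k)$, so that $\psi=\sum_kw_ka_ke_k$ and $\delta=\sum_kw_ka_k^2$. Expanding the squares around $a_k$ gives
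\[
\sqrt N\,(S_N/N-\delta)=2\sqrt N\,(\bar\psi-\delta)+\sqrt N\sum_kw_k(\bar e_k-a_k)^2 .
\]
The first term tends to $\Nor(0,4\Var_F\psi)$, because $\psi$ is bounded and $F(\psi)=\delta$. The second is non-negative with mean at most $N^{-1/2}\sum_kw_k\|e_k\|_\infty^2$, so it tends to zero in probability. If $\delta$ were zero, $F$ and $\mu$ would agree on $1,e_1,e_2,\dots$, hence on $C(\X)$. Thus $\delta>0$, and $S_N\to\infty$ in probability.
\end{proof}

\begin{remark}\label{rem:moments}
Put $J(x,y)=\sum_k\sqrt{w_k}\,e_k(x)e_k(y)$ and $r(x)=\int J(x,y)F(dy)$. For the two tests, $J$ is $K_{\sqrt z}(g,h)$ and $\sum_{\lambda\ne0}\sqrt{c_\lambda d_\lambda}\,\chi_\lambda(gh^{-1})$ respectively. Parseval's identity gives
\[
\delta=\int r^2\,d\mu,\qquad 4\Var_F\psi=4\left[\int\Big(\int r(x)J(x,y)\mu(dx)\Big)^2F(dy)-\delta^2\right].
\]
These are the expressions in Propositions 3.5 and 4.5 of Sepehri (2016a), with two slips corrected. The function $r^2$ is integrated against $\mu$ rather than $F$. The trivial character is left out of $J$, and no $1$ is then subtracted from the mean.
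\end{remark}

\section{The Test Beyond the Eigenvalues}\label{sec:beyond}

\begin{prop}\label{prop:U}
The identity \eqref{closedU} holds.
\end{prop}
\begin{proof}
Take $a_{m,j}=t_j^m$ in Lemma \ref{expand}, where $t_j=zq^{j-1}$. The imaginary part of \eqref{geom} evaluates the entries:
\[
\det\left[\frac{1+t_j}{1-2t_j\cos\theta_k+t_j^2}\right]=\Delta(g)\sum_\lambda\chi_\lambda(g)\det[t_j^{l_k}].
\]
Vandermonde's formula gives $\det[t_j^{l_k}]=z^{l_1+\dots+l_n}\prod_{j<k}(q^{l_k}-q^{l_j})=c_\lambda\prod_{j<k}(t_j-t_k)$. On the left, apply \eqref{cauchydet} with $x_k=2\cos\theta_k$ and $y_j=t_j/(1+t_j^2)$. Since $(1+t_j^2)(1+t_k^2)(y_j-y_k)=(t_j-t_k)(1-t_jt_k)$, the left side equals
\[
\Delta(g)\,\frac{\prod_j(1+t_j)\prod_{j<k}(t_j-t_k)(1-t_jt_k)}{\prod_{j,k}(1-2t_j\cos\theta_k+t_j^2)} .
\]
Cancel $\Delta(g)\prod_{j<k}(t_j-t_k)$, and use continuity where $\Delta(g)=0$.
\end{proof}

\begin{prop}
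The statistic $U_{z,q}^{(N)}$ satisfies Setup \ref{setup}, with the functions and weights of section \ref{sec:stat}.
\end{prop}
\begin{proof}
Since $\chi_\lambda$ is real, $E_\lambda$ is closed under conjugation and has a real orthonormal basis. The sum $\sum_ee(g)\overline{e(h)}$ is the same for every orthonormal basis of $E_\lambda$. For the entries of $\sqrt{d_\lambda}\,\pi_\lambda$ it is $d_\lambda\chi_\lambda(gh^{-1})$. Hence $\sum_kw_ke_k(g)e_k(h)=L_{z,q}(gh^{-1})$. Taking $g=h$ shows that each basis function of $E_\lambda$ is bounded by $d_\lambda$, so \eqref{summable} follows from \eqref{growth}. Density is the Peter--Weyl theorem.
\end{proof}

Propositions \ref{null} and \ref{fixed} now apply to $U_{z,q}^{(N)}$. This completes the proof of parts (a), (b) and (c).

\section{Properties Under Local Alternatives}

\subsection{Local power}\label{sec:local}
The argument of section \ref{sec:null} also covers local alternatives.

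\begin{prop}\label{local}
Under Setup \ref{setup}, let the $N$ observations have density $\rho_N$ with respect to $\mu$, where $\sqrt N(\rho_N-1)\to\eta$ in $L^1(\mu)$. Put $b_k=\mu(\eta e_k)$. Then $S_N\Rightarrow S^b=\sum_kw_k(Z_k+b_k)^2$.
\end{prop}
\begin{proof}
Keep $f$ and $Y_N$ from \eqref{field}. Take $(Z_k)$ independent of $(\gamma_k)$ and put $Y=\sum_k\sqrt{w_k}\,\gamma_k(Z_k+b_k)$. This series converges absolutely almost surely, by \eqref{summable} and the bounds $1\le\|e_k\|_\infty$ and $|b_k|\le\|\eta\|_1\|e_k\|_\infty$. Given $(Z_k)$, the variable $Y$ is $\Nor(0,S^b)$. Given $f$, it is $\Nor(\mu(\eta f),\mu(f^2))$. Since $f$ is bounded and $\mu(f)=0$, Taylor's formula gives
\[
\E[e^{\ii sY_N}\mid f]=\mu\big(\rho_Ne^{\ii sf/\sqrt N}\big)^N=\left(1+\frac{\ii s\mu(\eta f)-\frac12s^2\mu(f^2)+o(1)}N\right)^N\longrightarrow\E[e^{\ii sY}\mid f].
\]
By bounded convergence, $\E e^{-s^2S_N/2}=\E e^{\ii sY_N}\to\E e^{\ii sY}=\E e^{-s^2S^b/2}$.
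\end{proof}

To deduce Theorem \ref{main}(d), take $\rho_N=\rho_{\vartheta_0+v/\sqrt N}$ and $\eta=v^T\dot\ell$. Differentiability in quadratic mean gives $\sqrt N(\sqrt{\rho_N}-1)\to\eta/2$ in $L^2(\mu)$, and hence $\sqrt{\rho_N}+1\to2$ in $L^2(\mu)$. Their product $\sqrt N(\rho_N-1)$ therefore tends to $\eta$ in $L^1(\mu)$. The power converges because $S^b$, like $S$, has no atoms.

\subsection{Admissibility}\label{sec:adm}
\begin{prop}
Theorem \ref{main}(e) holds for all positive weights with $\sum_kw_k<\infty$.
\end{prop}
\begin{proof}
Let $Q=\sum_kw_kX_k^2$ and $\xi=1\{Q>c\}$. Suppose that a test $\xi'$ satisfies $\E_0\xi'\le\E_0\xi$, and $\E_b\xi'\ge\E_b\xi$ for all $b\ne0$.

Put $\varepsilon=1/(2\max_kw_k)$, and draw independent $b_k\sim\Nor\big(0,\varepsilon w_k/(1-\varepsilon w_k)\big)$. The variances are summable, so $b\in\ell^2\setminus\{0\}$ almost surely. Under the resulting mixture the $X_k$ are independent $\Nor\big(0,1/(1-\varepsilon w_k)\big)$. Its density with respect to $\PP_0$ is therefore $e^{\varepsilon Q/2}$ divided by $\E_0e^{\varepsilon Q/2}=\prod_k(1-\varepsilon w_k)^{-1/2}<\infty$. Averaging the power inequality over $b$, and using the inequality for the size, gives
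\[
\E_0\big[(\xi-\xi')(e^{\varepsilon Q/2}-e^{\varepsilon c/2})\big]\le0 .
\]
The integrand is non-negative and $\PP_0(Q=c)=0$. Thus $\xi'=\xi$ almost surely under $\PP_0$, and so under every $\PP_b$. None of the assumed inequalities is strict.
\end{proof}

This completes the proof of Theorem \ref{main}.

\begin{remark}\label{rem:adm}
Part (e) concerns the full shift experiment, which is the setting of the theorem of Birnbaum used in Sepehri (2016a). It cannot be asserted for each finite-dimensional subfamily. Suppose, for example, that only $b_1$ may be non-zero. The two-sided test based on $X_1$ is the unique most powerful test against $\frac12(\PP_b+\PP_{-b})$. It therefore dominates $\xi$, as both power functions are even.
\end{remark}

\section{The Other Classical Groups}\label{sec:other}
For the other types, \eqref{weyl} holds with different functions $p_m$ (Fulton and Harris, 1991, section 24.2). The bound \eqref{growth} and Lemma \ref{expand} are unchanged.

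\subsection{Type C}
For $Sp(2n)$, take $p_m(\theta)=\sin((m+1)\theta)/\sin\theta$. The geometric series becomes
\[
\sum_{m\ge0} t^me^{\ii(m+1)\alpha}=\frac{\cos\alpha-t+\ii\sin\alpha}{1-2t\cos\alpha+t^2}.
\]
By its real part, $\sum_mz^mp_m(\theta)p_m(\phi)$ is the divided difference of $(x-z)/(1+z^2-2zx)$ at the points $\cos(\theta\mp\phi)$, which is $(1-z^2)/D(\theta,\phi)$. Hence
\[
1+K_z(g,h)=\frac{(1-z^2)^n\det[1/D(\theta_k,\phi_j)]}{z^{\binom n2}\Delta(g)\Delta(h)} .
\]
Its imaginary part gives \eqref{closedU} without the factor $\prod_j(1+zq^{j-1})$. Parts (b)--(e) hold with the same proofs.

\subsection{Type D}
For $SO(2n)$, take $p_0=1$ and $p_m(\theta)=2\cos m\theta$ for $m\ge1$. The function $\chi_\lambda$ defined by \eqref{weyl} is a sum of $\nu_\lambda$ distinct irreducible characters of a common dimension $d_\lambda$, where $\nu_\lambda=1$ if $\lambda_n=0$ and $\nu_\lambda=2$ otherwise. Lemma \ref{expand}, with $a_{0,j}=\kappa$ and $a_{m,j}=z^mp_m(\phi_j)$ for $m\geq1$, gives
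\[
\frac{\det\Big[\kappa-4+\sum_{\pm,\pm}(1-ze^{\pm \ii\theta_k\pm \ii\phi_j})^{-1}\Big]}{z^{\binom n2}\Delta(g)\Delta(h)}=\Big(\kappa\sum_{\lambda_n=0}+\sum_{\lambda_n>0}\Big)z^{|\lambda|}\chi_\lambda(g)\chi_\lambda(h).
\]
The Cauchy identity is the case $\kappa=1$. The determinant printed in Sepehri (2016a,b) is the case $\kappa=4$, whose constant term is $4$ rather than $1$.

For any $\kappa>0$, subtracting $\kappa$ leaves a kernel satisfying Setup \ref{setup} on the space of spectra. Its functions are $\chi_\lambda/\sqrt{\nu_\lambda}$, with weights $\kappa z^{|\lambda|}$ if $\lambda_n=0$ and $2z^{|\lambda|}$ otherwise. For density, note that the determinants in \eqref{weyl} span the antisymmetric polynomials in the $\cos\theta_k$. So the $\chi_\lambda$ span the symmetric ones, and the Stone--Weierstrass theorem applies.

Since $\sum_mt^mp_m(\theta)=(1-t^2)/(1-2t\cos\theta+t^2)$, the identity \eqref{closedU} holds with $1-z^2q^{2j-2}$ in place of $1+zq^{j-1}$. The argument of section \ref{sec:beyond} gives $\nu_\lambda d_\lambda^2$ real functions of weight $c_\lambda/d_\lambda$, each bounded by $\sqrt{\nu_\lambda}\,d_\lambda$. Parts (b)--(e) follow for both tests, with these weights and multiplicities.

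\subsection{Type A}
For $U(n)$, take $p_m(\theta)=e^{\ii m\theta}$, and let $\Delta$ be the Vandermonde product of the eigenvalues. Lemma \ref{expand} and \eqref{cauchydet} give
\[
1+L_{z,q}(g)=\prod_{j,k}(1-zq^{j-1}e^{\ii\theta_k})^{-1}.
\]
The statistic is unchanged if its kernel is replaced by the real part. The limit theorems then apply to real orthonormal bases of $E_\lambda\oplus\overline{E_\lambda}$, with weights $c_\lambda/(2d_\lambda)$.

Density was used only to prove $\delta>0$, and for $n\ge2$ this conclusion fails, because partitions index only the polynomial representations. If $F$ is the law of $e^{\ii\alpha}I$ with $\alpha$ uniform, then $F(\pi_\lambda)=0$ for every partition $\lambda\ne0$. So $\delta=0$, and $\E U_{z,q}^{(N)}=L_{z,q}(I)$ for all $N$.

\section{Discussion}\label{sec:disc}
The main simplification is in parts (b) and (d). Given the Gaussian function \eqref{field}, only one real sum has to be controlled, and its variance $\mu(f^2)$ is already the weighted chi-square limit. This replaces the Hilbert space limit theory of Gin\'e (1975) and Sepehri (2016a), as well as all four steps of the truncation argument. It also dispenses with the expansion of the likelihood ratio and with Le Cam's third lemma. The ingredients are old. Writing the exponential of a square as a Gaussian average is the Hubbard--Stratonovich device (Hubbard, 1959), familiar also from the theory of measures on Hilbert spaces. The description of a kernel discrepancy as a variance under a Gaussian process is reviewed by Kanagawa et al.\ (2018).

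In part (e), a Neyman--Pearson inequality replaces Birnbaum's theorem. Proving admissibility by exhibiting a prior is the method of Kiefer and Schwartz (1965), and Gaussian priors for quadratic tests of fit are studied by Contreras-Crist\'an et al.\ (2019). In part (c), the linearization of Hoeffding (1948), written out in full, replaces the appeal to Gin\'e's theory.

The gain in part (a) is smaller. Lemma \ref{expand} is the classical expansion (Macdonald, 1995) that Sepehri (2016b) also uses. The identity \eqref{closedU} is a specialization of one due to Weyl (1946) and Littlewood (1950), and its proof here is essentially the classical one. What changes is that the expansion is done once for all groups and both statistics, and that the combination of four rational functions with half-integer powers is replaced by a divided difference.

\end{document}
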